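# How much memory makes tokenization space hard?

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model assigns probability to many tokenizations of the same string. Geh et al. (2024) proved that maximizing over these tokenizations is NP-complete and that summing over them is #P-hard, using a new model for each Boolean formula. We prove both results for one fixed model, over any vocabulary containing the characters and a longer token. We then determine how well the two quantities can be approximated.

Suppose that retokenizing a prefix changes the log-probability of an $\ell$-character continuation by at most $\Gamma(\ell)$, with $\Gamma$ concave. We show that the marginal of an $n$-character string can be estimated within a factor $e^R$ in time $e^{B}\operatorname{poly}(n)$, where

$$B=\max\Big\{0,\ \max_{1\le r\le n}\big(\Gamma(n/r)-R/r\big)\Big\}.$$

For sublinear $\Gamma$, every black-box algorithm needs $e^{(1-o(1))B}$ model calls. Under the randomized Exponential Time Hypothesis, there is a threshold at logarithmic memory. Up to it, the marginal has a fully polynomial randomized approximation scheme. Beyond it, even a factor $\exp(n^{1-\delta})$ is unattainable in polynomial time. The most likely tokenization is NP-hard to approximate within $\exp(n^{1-\delta})$ at every nonzero level of memory.

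## 1 Introduction

Large language models (LLMs) define probabilities on token sequences, while their users care about text. A string typically has exponentially many tokenizations, so scoring it calls for either choosing the best one or adding them all up. Geh et al. (2024) showed that both operations are intractable when performed exactly.

Their theorems leave three questions open. The reductions build the formula into the model, whereas a deployed model is fixed and only the text varies. The reductions use models that react strongly to how earlier text was split, whereas one might hope that a robust model is easier to handle. Finally, the theorems do not say what approximations are possible.

We address these questions through one parameter, the model's *tokenization memory*. It bounds how much the splitting of a prefix can affect what follows. It places no restriction on how much the model remembers about the text itself.

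We first show that any nonzero amount of tokenization memory makes the most likely tokenization hard, even approximately. This holds for a fixed model in which retokenizing a prefix changes the probability of an entire continuation by a factor of at most $1.000001$.

We then turn to the marginal. It is #P-hard for that same model, yet it can be approximated to any relative error in polynomial time. The sum is therefore far easier to approximate than the maximum. For larger memory we find the trade-off between accuracy and time, including the leading constant in the exponent. The main new step is an analysis of a particle estimator that applies when there are too few particles for the estimate to concentrate around its mean.

**Contributions.** We prove (i) NP-completeness, #P-hardness and strong inapproximability for a fixed model, for every vocabulary and memory profile defined below; (ii) matching bounds on the order of the best polynomial-time log-ratio for the most likely tokenization; (iii) matching bounds on the cost of estimating the marginal, across accuracies; and (iv) hardness for an explicit recurrent model with seven tokens and one scalar state. Table 1 lists some consequences.

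| Memory $\Gamma(\ell)$ | Most likely tokenization | Marginal |
|---|---|---|
| $\Theta(1)$ | $\Theta(n/\log n)$ | FPRAS |
| $\Theta(\log\ell)$ | $\Theta(n\log\log n/\log n)$ | FPRAS |
| $\Theta(\ell^\beta)$, $0<\beta<1$ | $\Theta(n/(\log n)^{1-\beta})$ | $\Theta(n/(\log n)^{(1-\beta)/\beta})$ |
| $\gamma\ell$ | $(1-o(1))\gamma n$ | $(1-o(1))\gamma n$ |

**Table 1: Logarithm of the best polynomial-time approximation ratio.** Lower bounds hold for one fixed model per profile and assume the randomized Exponential Time Hypothesis. FPRAS means fully polynomial randomized approximation scheme.

## 2 Related Work

The closest work is Geh et al. (2024). We keep their idea of encoding truth values as alternative splits and rewarding them on a suffix. Artola Velasco et al. (2025) prove NP-hardness of finding a longest plausible tokenization. Pachet and Roy (2026) prove hardness of exact decoding and conditioning when the model is part of the input. Chen et al. (2018) study the hardness of decoding recurrent networks. Writing a formula into the prefix, so that one model handles all formulas, is an idea from Lin et al. (2021). These works do not bound tokenization memory or give matching approximation algorithms.

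Marginals over tokenizations have been estimated by importance sampling (Cao and Rimell, 2021; Chirkova et al., 2023), and Snæbjarnarson et al. (2026) give unbiased particle estimators for transduced language models. Our estimator is a standard particle filter synchronized at character positions. Its guarantee for small relative error is an adaptation of the variance bound of Cérou et al. (2011). Our addition is the analysis for coarser accuracies, together with the lower bounds. That analysis truncates a value function, in the spirit of the truncation used for importance sampling by Chatterjee and Diaconis (2018).

Golowich et al. (2026) and Zhu and Lu (2026) analyze particle methods for reward-guided sampling. With error $\epsilon$ at each of $T$ steps, the latter obtain a lower bound of order $(1+\epsilon)^{2T/3}$ and an upper bound growing as $(1+\epsilon)^{6T}$. Their setting is analogous to linear memory at constant accuracy.

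## 3 An LLM Remembers How Its Input Was Split

Fix a finite alphabet with at least two characters. A *vocabulary* $\mathcal V$ is a finite set of nonempty strings that contains every character and at least one longer string. Let $L$ be its maximum token length. Any byte-pair vocabulary with at least one merge qualifies.

For a token sequence $w$, write $w\models x$ if it spells $x$, and let $\|w\|$ be its length in characters. A *model* gives a strictly positive distribution $p(\cdot\mid u)$ on $\mathcal V$ for each token sequence $u$. Products of these conditionals define $p(w\mid u)$ and $p(w)$. A model is *efficient* if its conditionals are rational and computable in polynomial time.

**Definition 3.1 (Profile).** Let $\gamma_0\ge\gamma_1\ge\dots\ge0$, where $\gamma_0>0$ and $e^{\gamma_t}$ is a rational computable in time $\operatorname{poly}(t)$. The associated *profile* is $\Gamma(\ell)=\sum_{t<\ell}\gamma_t$, interpolated linearly between nonnegative integers.

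A profile is nondecreasing, concave and subadditive. For $\ell\ge1$ it satisfies $\gamma_0\le\Gamma(\ell)\le\gamma_0\ell$.

**Definition 3.2 (Tokenization Memory).** A model has *memory $\Gamma$* if

$$p(w\mid u)\le e^{\Gamma(\|w\|)}\,p(w\mid u')$$

for every $w$ and all $u,u'$ that spell the same string.

Every model with bounded logits has linear memory. Contracting recurrent models have bounded memory. Indeed, suppose the state space has diameter $D$, each update is $\lambda$-Lipschitz with $\lambda<1$, and log-probabilities are $K$-Lipschitz in the state. Then the log-ratio above is at most $KD/(1-\lambda)$.

From now on, $\mathcal V$ and $\Gamma$ are arbitrary and fixed. Appendix B constructs **one efficient model $p_\Gamma$ with memory $\Gamma$**, which serves for all the time lower bounds in Sections 4 and 5.

An *$e^R$-estimate* of $Q$ is a number $z$ with $z\le Q\le e^Rz$. Randomized algorithms must succeed with probability at least $2/3$. We write ETH and SETH for the randomized exponential time hypotheses stated in Appendix A.

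## 4 Any Memory Makes the Most Likely Tokenization Hard ...

If the next-token distribution depends only on the text so far, the best tokenization is a best path through the character positions. The slightest dependence on the splitting destroys this tractability.

**Problem 4.1 (Most Likely Tokenization).** Given a string $x$ of length $n$, compute $Z_{\max}(x)=\max_{w\models x}p(w)$. The decision version asks whether it exceeds a given rational.

**Theorem 4.2.**

**(a)** *For $p_\Gamma$, the decision version is NP-complete. For every $\delta\in(0,1)$, computing an $\exp(n^{1-\delta})$-estimate of $Z_{\max}$ is NP-hard.*

**(b)** *Under ETH, no polynomial-time algorithm computes an $\exp(o(n\Gamma(\log n)/\log n))$-estimate of $Z_{\max}$ for $p_\Gamma$.*

**(c)** *For every efficient model with memory $\Gamma$ and every integer $\ell\ge L$, a tokenization within a factor $\exp(2n\Gamma(\ell)/\ell)$ of the best can be found deterministically in time $4^\ell\operatorname{poly}(n)$.*

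*Proof.* (Sketch) The string states a formula and then contains many blocks. The splitting at the start of each block selects an assignment, and the model rewards the rest of the block if the assignment satisfies the formula. Rewards multiply across blocks, but retokenizing a prefix affects future rewards in only one block. For (c), we keep one tokenization at each position and search exhaustively over short extensions. Complete proofs are in Appendices B and C. ∎

Taking $\ell=\Theta(\log n)$ in (c) matches (b).

## 5 ... but the Marginal Has a Threshold

In a sum, a rewarded assignment competes with all the unrewarded ones. To make a difference, it must collect a reward comparable to their number. This takes more memory.

**Problem 5.1 (Marginal Probability).** Given a string $x$ of length $n$, compute $Z(x)=\sum_{w\models x}p(w)$.

With $r$ ranging over integers, define

$$B(n,R)=\max\Big\{0,\ \max_{1\le r\le n}\big(\Gamma(n/r)-R/r\big)\Big\}.\tag{1}$$

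**Theorem 5.2.** *Let $R(n)$ be a nondecreasing, positive integer function computable in time $\operatorname{poly}(n)$, and put $B=B(n,R(n))$.*

**(a)** *For $p_\Gamma$, computing $Z$ is #P-hard.*

**(b)** *If $B\ge n^{\delta}$ for some $\delta>0$ and all large $n$, computing an $e^R$-estimate of $Z$ for $p_\Gamma$ is NP-hard.*

**(c)** *Suppose $\Gamma(\ell)=o(\ell/\log\ell)$ and $B=\omega(\log n)$. Under SETH, for every $\delta\in(0,1)$, no algorithm computes an $e^R$-estimate of $Z$ for $p_\Gamma$ in time $e^{(1-\delta)B}\operatorname{poly}(n)$.*

**(d)** *Suppose $B\to\infty$. Consider an algorithm that accesses the model only through calls returning $p(\cdot\mid u)$ and computes an $e^R$-estimate of $Z$ for all models with memory $\Gamma$. It needs $e^{\Omega(B)}$ calls in the worst case, and $e^{(1-o(1))B}$ calls if $\Gamma(\ell)=o(\ell)$.*

*Proof.* (Sketch) Use $r$ blocks and a formula with $m$ variables. A satisfying assignment gains about $e^{\Gamma(n/r)}$ per block and competes with $2^m$ assignments. The resulting log-gap is about $r(\Gamma(n/r)-m\ln2)$. For the best $r$, it exceeds $R$ until $2^m$ is about $e^B$. Appendix B has the complete proof. ∎

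### An Estimator That Meets the Lower Bound

Position $j$ of $x$ is the boundary after $j$ characters. Let $E_j$ be the set of tokens that are prefixes of $x_{j+1:n}$. For $j<n$ we have $1\le|E_j|\le L$.

> **Algorithm 1.** Input: a string $x$ and a number of particles $N$.
>
> 1. Create pools $\mathcal P_0,\dots,\mathcal P_n$ of weighted token sequences. Put the empty sequence in $\mathcal P_0$ with weight 1.
> 2. For $j=0,\dots,n-1$:
>    - Let $W_j$ be the total weight in $\mathcal P_j$.
>    - Draw $u_1,\dots,u_N$ independently from $\mathcal P_j$, in proportion to weight.
>    - For every $i$ and $v\in E_j$, add $u_iv$ to $\mathcal P_{j+|v|}$ with weight $W_j\,p(v\mid u_i)/N$.
> 3. Return the total weight $W_n$ in $\mathcal P_n$.

**Theorem 5.3.** *For every efficient model with memory $\Gamma$, Algorithm 1 yields:*

**(a)** *for every integer $R\ge1$, an $e^R$-estimate of $Z$ using $O(n^2e^{B(n,R)})$ model calls and time $e^{B(n,R)}\operatorname{poly}(n)$;*

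**(b)** *an estimate of $Z$ with relative error $\epsilon$ using $O(n^2e^{\Gamma(n)}/\epsilon^2)$ calls and time $e^{\Gamma(n)}\operatorname{poly}(n,1/\epsilon)$.*

*Proof.* (Sketch) The value of a prefix is the total probability of its completions. Working backward, we cap values at about $e^B$ times the smallest value at the same position. A second-moment argument shows that the particles recover the capped mass. The loss from capping decomposes over disjoint intervals of the string, and an interval of length $\ell$ contributes at most $\Gamma(\ell)-B$ to its logarithm. By (1), these contributions total at most $R$. Appendix C has the complete proof. ∎

**Corollary 5.4.** *If $\Gamma(\ell)=O(\log\ell)$, the marginal of every efficient model with memory $\Gamma$ has an FPRAS. If $\Gamma(\ell)=\omega(\log\ell)$ and ETH holds, the marginal of $p_\Gamma$ has no polynomial-time $\exp(n^{1-\delta})$-estimate for any $\delta\in(0,1)$.*

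Appendix D derives this corollary and Table 1.

## 6 Hardness in a One-Neuron Recurrent Model

The model $p_\Gamma$ is a program that parses formulas. For linear memory, a very small network already suffices, with no assumption about expressivity. Its state is one number $\xi$, initially 0.

| Token | `a` | `b` | `ab` | `+` | `*` | `/` | `z` |
|---|---|---|---|---|---|---|---|
| New state | $\xi$ | $\xi$ | $-\xi$ | $\xi+1$ | $2\xi$ | $\xi/2$ | $\xi$ |
| Base logit | $\ln4$ | $\ln4$ | $0$ | $\ln2$ | $\ln2$ | $\ln2$ | $0$ |

Before applying softmax, the model adds $\ln5\cdot\max\{0,\ \mathbf 1[\text{last token is }\mathtt z]-|\xi|\}$ to the logit of `z`. Each token's probability varies by a factor of at most 4, so the model has memory $\ell\ln4$.

**Theorem 6.1.** *For this model, computing $Z$ is #P-hard. For every $\delta\in(0,1)$, computing a $4^{\,n-n^\delta}$-estimate of either $Z$ or $Z_{\max}$ is NP-hard.*

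*Proof.* (Sketch) The text adds integers to the state, and the splitting of each `ab` chooses a sign. A run of `z` rewards signed sums equal to zero. Details are in Appendix B.5. ∎

## 7 Conclusion

Exact inference over tokenizations remains hard for a fixed model with arbitrarily weak dependence on tokenization. Approximate inference is governed by how that dependence accumulates. Maximization is hard at every nonzero level, while marginalization is tractable up to logarithmic memory. For larger sublinear memory, a particle filter attains the optimal exponent among black-box algorithms.

## 8 Limitations

The lower bounds concern constructed models and worst-case strings, and we have not measured the tokenization memory of trained LLMs. The model in Section 6 uses exact arithmetic. For the most likely tokenization, the optimal log-ratio is in general determined only up to a constant factor. Corollary 5.4 does not cover irregular profiles that are neither $O(\log\ell)$ nor $\omega(\log\ell)$.

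## A Problems and Hypotheses

As in Geh et al. (2024), $p(w)$ has no end-of-sequence factor. The model is not part of the input, and constants may depend on $\mathcal V$ and $\Gamma$. We write $\log$ for the base-2 logarithm. The size $|\varphi|$ of a CNF is its bit length, with its number of variables $m\ge1$ written in unary.

**Assumption A.1 (ETH).** For some $\eta>0$, 3-SAT has no randomized algorithm running in time $2^{\eta m}\operatorname{poly}(m)$.

**Assumption A.2 (SETH).** For every $\delta>0$ there is a $k$ such that $k$-SAT has no randomized algorithm running in time $2^{(1-\delta)m}\operatorname{poly}(m)$.

We use three published results.

- SAT and Partition are NP-complete (Karp, 1972).
- Counting satisfying assignments and counting perfect matchings are #P-hard (Valiant, 1979).
- For fixed $k$ and $\eta>0$, a $k$-CNF on $m$ variables can be rewritten, in time $2^{\eta m}\operatorname{poly}(m)$, as a disjunction of at most $2^{\eta m}$ $k$-CNFs on the same variables with $O(m)$ clauses each. This is the sparsification lemma (Impagliazzo et al., 2001).

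## B Hardness

### B.1 The model $p_\Gamma$

Call two of the characters 0 and 1. Fix a token $s$ of length $d\ge2$.

**Strings.** A *script* is a tuple $(\varphi,r,n)$, where $\varphi$ is a CNF on $m$ variables and $1\le r\le n$. Its *header* is its code word in a fixed, efficiently decodable, prefix-free binary code, followed by $0^L$. The header has length $h=O(|\varphi|+\log n)$. The script is *valid* if $(n-h)/r\ge dm$.

The string $x$ of a valid script has length $n$. It consists of the header followed by $r$ *blocks* whose lengths differ by at most one, with longer blocks first. Each block is $s^m$ followed by a run of zeros, its *padding*. A *copy* means one of these $rm$ designated occurrences of $s$.

A tokenization *selects* $\alpha\in\{0,1\}^m$ in a block if it covers the $i$th copy by the single token $s$ whenever $\alpha_i=1$, and by $d$ one-character tokens whenever $\alpha_i=0$. It may select no assignment.

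**Weights.** At position $j<n$, the one-character token $x_{j+1}$ is *intended*. If a copy starts at $j$, the token $s$ is also intended. Put

$$c=\frac1{L(1+e^{\gamma_0})},\qquad\theta=\frac1{Ln}.$$

For $v\in E_j$, let $q_j(v)=c^{|v|}$ if $v$ is intended, and $q_j(v)=\theta c^{|v|}$ otherwise. Then

$$S_j:=\sum_{v\in E_j}q_j(v)\le\frac1{1+e^{\gamma_0}}.\tag{2}$$

**Conditionals.** Let $u$ spell a string $y$ of length $j$. Call $u$ *scripted* if $y$ begins with the code word of a valid script and is a proper prefix of that script's string. For unscripted $u$, let $p_\Gamma(\cdot\mid u)$ be uniform.

For scripted $u$, define a *boost* $b(u)$. It equals $e^{\gamma_t}$ if $x_{j+1}$ is the $(t+1)$st padding character of a block in which $u$ selects a satisfying assignment of $\varphi$. Otherwise it equals 1. Set

$$p_\Gamma(v\mid u)=\begin{cases}b(u)\,q_j(v)&v\in E_j,\\[4pt]\dfrac{1-b(u)S_j}{|\mathcal V\setminus E_j|}&v\notin E_j.\end{cases}$$

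The set $\mathcal V\setminus E_j$ contains every character other than $x_{j+1}$, so it is nonempty. By (2), this is a strictly positive distribution. It is efficient, because only the first $j+L$ characters of $x$ are needed, block boundaries are found by binary arithmetic, and $t\le j$.

**Lemma B.1.** *The model $p_\Gamma$ has memory $\Gamma$.*

*Proof.* Let $u,u'$ spell $y$, and compare $p_\Gamma(w\mid u)$ with $p_\Gamma(w\mid u')$ token by token. At each step the two contexts spell the same text, so their distributions agree unless both are scripted and their boosts differ. All scripted steps share one script, since the code is prefix-free.

If the boosts differ, they are $1$ and $b=e^{\gamma_t}$. Tokens in $E_j$ then have probability ratio $b$ or $1/b$. For the other tokens, (2) gives

$$b(1-bS_j)-(1-S_j)=(b-1)\big(1-(b+1)S_j\big)\ge0,$$

so their ratio also lies in $[1/b,b]$.

Suppose the boosts differ at position $j$, in a block running from position $a$ to position $a'$. If $a\ge|y|$, the selection in this block would be determined by the common continuation. Hence $a<|y|\le j<a'$, which holds for at most one block. The steps with different boosts therefore have distinct offsets $t$, and there are at most $\|w\|$ of them. As $\gamma_t$ is nonincreasing, their total log-ratio is at most $\Gamma(\|w\|)$. ∎

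### B.2 The gap

Define the *gain* of a valid script by

$$g=r\,\Gamma\Big(\frac{n-h}r-dm\Big).$$

The padding lengths differ by at most one, and $\Gamma$ is linear between consecutive integers. So $g$ is the sum of $\Gamma$ over the $r$ padding lengths.

**Lemma B.2.** *Positive rationals $A$ and $A_{\max}$ can be computed in time $\operatorname{poly}(n)$ such that:*

- *if $\varphi$ is unsatisfiable, then $Z_{\max}=A_{\max}$ and $Z\le e\,2^{rm}A$;*
- *if $\varphi$ is satisfiable, then $Z_{\max}\ge e^gA_{\max}$ and $Z\ge e^gA$.*

*In particular, an $e^R$-estimate of $Z_{\max}$ decides satisfiability if $R<g$. An $e^R$-estimate of $Z$ does so if*

$$R\le g-rm\ln2-2.\tag{3}$$

*Proof.* An *entry* is a tokenization of a prefix of $x$ that stops at its first boundary at or after position $h-L$. Every entry ends before position $h$, and every tokenization of $x$ begins with exactly one entry. Each token of an entry has probability $1/|\mathcal V|$. Let $A$ and $A_{\max}$ be the sum and the maximum of $p_\Gamma(u)c^{\,n-\|u\|}$ over entries $u$. Dynamic programming over positions computes both.

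Suppose $\varphi$ is unsatisfiable, so that all boosts are 1. A completion of an entry $u$ with $k$ unintended tokens has conditional probability $c^{\,n-\|u\|}\theta^k$. Completing by single characters gives $k=0$, so $Z_{\max}=A_{\max}$.

Let $\Phi_j$ be the sum of $\theta^k$ over all completions from position $j$, and let $\nu_j$ count the copies starting at or after $j$. Then

$$\Phi_j\le2^{\nu_j}(1+1/n)^{n-j}.$$

This follows by backward induction from $\Phi_n=1$. The coefficients ($1$ or $\theta$) of the tokens in $E_j$ total at most $2+1/n$ if a copy starts at $j$, and at most $1+1/n$ otherwise. Hence $Z\le e\,2^{rm}A$.

Now suppose $\alpha$ satisfies $\varphi$. Complete each entry with intended tokens, selecting $\alpha$ in every block. The boosts multiply to $e^g$, which gives both lower bounds.

For the final claims, test whether the estimate exceeds $A_{\max}$ or $3\cdot2^{rm}A$, respectively, and use $e<3<e^2$. ∎

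We need two ways of choosing $r$.

**Lemma B.3.** *Let $\ell\ge dm$ be an integer, let $r=\lfloor n/(4\ell)\rfloor$, and suppose $n\ge\max\{2h,4\ell\}$. Then the script is valid, $r\ge n/(8\ell)$, and $g\ge r\Gamma(\ell)$.*

*Proof.* We have $(n-h)/r\ge2\ell\ge dm+\ell$, and $\lfloor a\rfloor\ge a/2$ for $a\ge1$. ∎

**Lemma B.4.** *Let $B=B(n,R)>0$, and choose $r$ with $\Gamma(n/r)-R/r\ge B-1$. If*

$$m\ln2+\Gamma(h+dm)+3\le B,\tag{4}$$

*then the script is valid and (3) holds.*

Such an $r$ is found in time $\operatorname{poly}(n)$ by evaluating each term of (1) to within $1/2$.

*Proof.* Since $\Gamma(n/r)\ge B-1>\Gamma(h+dm)$, we have $n/r>h+dm$, which gives validity. By monotonicity and subadditivity,

$$g\ge r\big(\Gamma(n/r)-\Gamma(h+dm)\big)\ge R+r\big(B-1-\Gamma(h+dm)\big)\ge R+rm\ln2+2r.\qquad∎$$

### B.3 Proof of Theorem 4.2(a,b)

In every reduction we may assume that the formula is sufficiently large.

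**(a)** Take $\ell=dm$ and $n=|\varphi|^{\lceil2/\delta\rceil}$ in Lemma B.3. Then

$$g\ge\frac{\gamma_0n}{8dm}>n^{1-\delta}.$$

Lemma B.2 gives hardness of estimation, and hardness of the decision version with threshold $A_{\max}$. A tokenization is a certificate that can be checked in polynomial time, so the decision version is in NP.

**(b)** Let $\varphi$ be a 3-CNF without repeated clauses, so that $|\varphi|=\operatorname{poly}(m)$. Fix a rational $\eta\in(0,1)$, and take $\ell=dm$ and $n=\lceil2^{\eta m}\rceil$. Then $\log n\le\ell\le(d/\eta)\log n$, and Lemma B.3 gives

$$g\ge\frac\eta{8d}\cdot\frac{n\,\Gamma(\log n)}{\log n}.$$

For large $m$, the supposed algorithm has $R<g$. It therefore decides $\varphi$ in time $\operatorname{poly}(n)=2^{O(\eta m)}$, where the constant in the exponent is independent of $\eta$. Since $\eta$ is arbitrary, this contradicts ETH. ∎

### B.4 Proof of Theorem 5.2

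**(a)** Take $r=1$ and $n=O(|\varphi|)$ with $n>h+dm$. Let $Z_0$ be the marginal when all boosts are replaced by 1. Let $U$ be the total probability of the tokenizations of the header. Let $T_1$ and $T_0$ be the total weights of the tokenizations of the padding with and without boosts. Each of these four numbers is a sum over paths whose edge weights depend only on position and token, so each is computable in polynomial time. Also $T_1\ge e^{\gamma_0}T_0>T_0$.

Only tokenizations that select a satisfying assignment contribute to $Z-Z_0$. They have boundaries at $h$ and $h+dm$, and the tokens between those positions contribute $c^{dm}$. Writing $\#\varphi$ for the number of satisfying assignments,

$$Z-Z_0=\#\varphi\cdot U\,c^{dm}(T_1-T_0).$$

Thus $\#\varphi$ can be recovered from $Z$ in polynomial time.

**(b)** We may assume $\delta<1$. Take $n=|\varphi|^{\lceil2/\delta\rceil}$. The left side of (4) is $O(|\varphi|)$, while $B\ge|\varphi|^2$. Lemmas B.4 and B.2 complete the reduction.

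**(c)** Suppose such an algorithm exists. Fix a rational $\eta\in(0,\delta/4]$ and any $k$. Sparsify a given $k$-CNF into at most $2^{\eta m}$ formulas of size $O(m\log m)$.

Write $B_n=B(n,R(n))$. Since $R$ is nondecreasing and $\Gamma$ is $\gamma_0$-Lipschitz, (1) gives $B_{n+1}\le B_n+\gamma_0$. Scan $n=1,2,\dots$, evaluating $B_n$ to constant accuracy, until the value first reaches $(1+\eta)m\ln2$. At that point

$$B_n=(1+\eta)m\ln2+O(1).$$

We have $n\to\infty$ as $m\to\infty$, because $B_n\le\gamma_0n$. The hypothesis $B_n=\omega(\log n)$ then gives $n=2^{o(m)}$.

For each sparse formula, $h+dm=O(m\log m)$, so $\Gamma(h+dm)=o(m)$. Hence (4) holds for large $m$, and the estimator decides that formula. Repeat each decision $O(m)$ times and take a majority, so that all decisions are correct with high probability. The total time is

$$2^{\eta m+(1-\delta)(1+\eta)m+o(m)}\le2^{(1-\delta/2)m+o(m)}.$$

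The saving in the exponent is independent of $k$, which contradicts SETH.

**(d)** Fix $n$ and choose $r$ as in Lemma B.4. Repeat the construction of B.1 with the parameters built into the model, with no header ($h=0$), and with an arbitrary function $f:\{0,1\}^m\to\{0,1\}$ in place of $\varphi$. The string does not depend on $f$. Lemmas B.1, B.2 and B.4 hold with the same proofs, now with the empty sequence as the only entry and $A=c^n$.

Let $m$ be the largest integer satisfying (4). Since $\Gamma(dm)\le\gamma_0dm$, we have $m=\Omega(B)$. If $\Gamma(\ell)=o(\ell)$, then $m\ln2=(1-o(1))B$.

An $e^R$-estimator distinguishes $f\equiv0$ from the indicator of any single assignment. Each model call depends on at most one value of $f$. Suppose the estimator makes fewer than $2^m/3$ calls. When $f\equiv0$, some assignment $\alpha$ is then inspected with probability less than $1/3$. With the same random bits, the run on the indicator of $\alpha$ is identical unless $\alpha$ is inspected. The two acceptance probabilities therefore differ by less than $1/3$. But one must be at most $1/3$ and the other at least $2/3$, a contradiction. ∎

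### B.5 Proof of Theorem 6.1

For a positive $k$-bit integer $a$, define a string $\operatorname{add}(a)$ as follows. Write `/` $k$ times. Then, for each bit from most to least significant, write `*`, followed by `+` if the bit is 1. Reading this string maps $\xi$ to $\xi+a$.

Take a Partition instance $a_1,\dots,a_m$ of total bit length $k$. Let $J$ count the vectors $\sigma\in\{\pm1\}^m$ with $\sum_i\sigma_ia_i=0$, and form

$$x=\mathtt{ab}\operatorname{add}(a_1)\cdots\mathtt{ab}\operatorname{add}(a_m)\,\mathtt z^{t+1}.$$

This string has $2^m$ tokenizations. Under the base logits, `ab` has probability $1/16$, and so does the pair `a`, `b`. All tokenizations therefore have the same base probability $A$, an easily computed rational.

On reaching the run of `z`, the state is $\sum_i\sigma_ia_i$ with $\sigma_m=1$. Each such sign vector occurs twice, since the first `ab` acts on state 0. By the symmetry $\sigma\mapsto-\sigma$, exactly $J$ tokenizations reach state 0. For these, each of the last $t$ tokens has probability $5/20$ in place of $1/16$. For the others, $|\xi|\ge1$ and the logits are unchanged. Hence

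$$Z=A\big(2^m+J(4^t-1)\big),\qquad Z_{\max}=\begin{cases}4^tA&J>0,\\A&J=0.\end{cases}$$

Both quantities are at most $2^mA$ if $J=0$ and at least $4^tA$ otherwise. Choose $t$ so that $n=k^{\lceil2/\delta\rceil}$. Then $t=n-O(k)$, so $4^t/2^m>4^{\,n-n^\delta}$ for large $k$. This proves NP-hardness of estimation.

The value $Z$ also determines $J$, and computing $J$ is #P-hard by the following standard reduction. Take a graph without isolated vertices and an integer $K$ exceeding its number of edges. Give edge $\{i,j\}$ the number $K^i+K^j$. No carries occur, so the subsets summing to $T=\sum_iK^i$ are exactly the perfect matchings. Let $S\ge T$ be the sum of the edge numbers, and append $2S-T$ and $S+T$. In a balanced partition these two numbers lie on opposite sides, so $J$ is twice the number of perfect matchings. ∎

## C Algorithms

### C.1 Proof of Theorem 4.2(c)

Let $u_0$ be empty. For $k=1,\dots,n$, let $u_k$ maximize $p(u_jw)$ over $\max\{0,k-2\ell\}\le j<k$ and $w\models x_{j+1:k}$. A string of length at most $2\ell$ has at most $4^\ell$ tokenizations, so this takes time $4^\ell\operatorname{poly}(n)$.

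Cut an optimal tokenization into pieces $w_1,\dots,w_t$, closing each piece as soon as it has at least $\ell$ characters. Each piece has at most $2\ell$ characters, and $t-1\le n/\ell$. If piece $i$ ends at position $j_i$, with $j_0=0$, then

$$p(u_{j_i})\ge p(u_{j_{i-1}})\,p(w_i\mid u_{j_{i-1}})\ge p(u_{j_{i-1}})\,e^{-\Gamma(\|w_i\|)}\,p(w_i\mid w_1\cdots w_{i-1}).$$

There is no loss for $i=1$, where both contexts are empty. Therefore

$$\ln\frac{Z_{\max}}{p(u_n)}\le\sum_{i\ge2}\Gamma(\|w_i\|)\le\frac n\ell\,\Gamma(2\ell)\le\frac{2n\Gamma(\ell)}\ell.\tag{5}$$

∎

### C.2 Proof of Theorem 5.3

Fix $R\ge0$ and $\epsilon\in(0,1/2]$. Put $B=B(n,R)$ and $\kappa=e^{B+1}$.

To control bit lengths, round each conditional down to a dyadic rational by a deterministic rule that retains at least a $1-\epsilon/n$ fraction of it. We run Algorithm 1 on these weights $\tilde p$, which need not be normalized. Their marginal satisfies $(1-\epsilon)Z\le\tilde Z\le Z$. For contexts spelling the same text and $\|w\|\le n$,

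$$\tilde p(w\mid u')\le e^{\Gamma(\|w\|)+1}\,\tilde p(w\mid u).\tag{6}$$

Let $\mathcal T_j$ be the set of tokenizations of $x_{1:j}$. For $u\in\mathcal T_j$, define its *value*

$$H(u)=\sum_{w\models x_{j+1:n}}\tilde p(w\mid u),$$

so that $H(\varnothing)=\tilde Z$.

We define *capped values* $G$ backward. They are used only in the analysis. Set $C_n=1$ and $G=1$ on $\mathcal T_n$. For $j<n$ and $u\in\mathcal T_j$, set

$$F(u)=\sum_{v\in E_j}\tilde p(v\mid u)\,G(uv),\qquad C_j=\kappa\min_{u'\in\mathcal T_j}F(u'),\qquad G(u)=\min\{F(u),C_j\}.$$

Then $G\le H$ everywhere, and $C_j/\kappa\le G\le C_j$ on $\mathcal T_j$.

**Lemma C.1 (Capping loses at most $e^R$).** $\tilde Z\le e^RG(\varnothing)$.

*Proof.* Call $u\in\mathcal T_j$ *saturated* if $G(u)=C_j$. Every member of $\mathcal T_n$ is saturated, and $G=F$ on unsaturated sequences.

For $u\in\mathcal T_j$ with $j<n$, let $\mathcal S(u)$ consist of the nonempty continuations $w$ along $x$ for which $uw$ is the first saturated sequence strictly after $u$. Every completion from position $j$ has exactly one prefix in $\mathcal S(u)$. Expanding the recursion for $F$ until saturation gives

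$$F(u)=\sum_{w\in\mathcal S(u)}\tilde p(w\mid u)\,C_{j+\|w\|}.\tag{7}$$

The set of completions depends only on the position. So the same set $\mathcal S(u)$ decomposes the value of *every* $u'\in\mathcal T_j$:

$$H(u')=\sum_{w\in\mathcal S(u)}\tilde p(w\mid u')\,H(u'w).\tag{8}$$

Let $D_j=\ln\big(\max_{u'\in\mathcal T_j}H(u')/C_j\big)$, so that $D_n=0$. For $j<n$, choose $u$ minimizing $F$ on $\mathcal T_j$. By (8), (6) and (7), every $u'\in\mathcal T_j$ satisfies

$$H(u')\le\sum_{w\in\mathcal S(u)}e^{\Gamma(\|w\|)+1+D_{j+\|w\|}}\,\tilde p(w\mid u)\,C_{j+\|w\|}\le F(u)\max_{j<k\le n}e^{\Gamma(k-j)+1+D_k}.$$

Since $F(u)=C_je^{-B-1}$, it follows that

$$D_j\le\max_{j<k\le n}\big(\Gamma(k-j)-B+D_k\big).$$

Iterating, we find $1\le r\le n$ and positive integers $\ell_1,\dots,\ell_r$ with sum $n-j$ such that

$$D_j\le\sum_{i=1}^r\big(\Gamma(\ell_i)-B\big)\le r\big(\Gamma(n/r)-B\big)\le R.$$

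The middle inequality uses concavity and monotonicity, and the last is (1). Also $D_n=0\le R$.

Finally, $\mathcal T_0$ has only one member, so $G(\varnothing)=F(\varnothing)$. Apply (8) with $u=u'=\varnothing$, bound $H(w)\le e^RC_{\|w\|}$, and use (7). This gives $\tilde Z\le e^RF(\varnothing)$. ∎

**Lemma C.2 (The particles recover the capped mass).** *We have $\mathbb EW_n=\tilde Z$. Moreover, $W_n\ge G(\varnothing)Y$ for a random variable $Y$ with $\mathbb EY=1$ and $\mathbb EY^2\le(1+\kappa/N)^n$.*

*Proof.* For a function $f$ on token sequences, let

$$M_j(f)=\sum_{k\ge j}\ \sum_{(u,a)\in\mathcal P_k}a\,f(u),$$

where $a$ is the weight of $u$ and the pools are taken just before round $j$. For $f\in\{G,H\}$ we have $M_0(f)=f(\varnothing)$ and $M_n(f)=W_n$.

Resampling preserves the conditional expectation of this sum. Extension preserves the sum for $f=H$, because $H(u)=\sum_{v\in E_j}\tilde p(v\mid u)H(uv)$. Thus $M_j(H)$ is a martingale, and $\mathbb EW_n=\tilde Z$.

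Now write $M_j=M_j(G)$ and condition on the history before round $j$. Let $\mu$ be the mean of $G$ under one draw from $\mathcal P_j$, so that $W_j\mu\le M_j$. Let $\hat\mu=\frac1N\sum_iG(u_i)$. Since $F\ge G$,

$$M_{j+1}=M_j-W_j\mu+\frac{W_j}N\sum_iF(u_i)\ge M_jY_j,\qquad Y_j:=1+\frac{W_j(\hat\mu-\mu)}{M_j}.$$

The variable $Y_j$ is positive and has conditional mean 1. On $\mathcal T_j$ we have $G\le C_j\le\kappa\mu$, so one draw has second moment at most $\kappa\mu^2$. The conditional variance of $Y_j$ is therefore at most

$$\frac{W_j^2\,\kappa\mu^2}{NM_j^2}\le\frac\kappa N.$$

Take $Y=\prod_{j<n}Y_j$ and condition successively on the rounds. ∎

Choose $N=\Theta(n\kappa/\epsilon^2)$ to be a power of two with $N\ge100n\kappa/\epsilon^2$. Then $\operatorname{Var}Y\le e^{\epsilon^2/100}-1\le\epsilon^2/50$. By Chebyshev's inequality,

$$\Pr\big[|Y-1|>\epsilon\big]\le1/50.\tag{9}$$

**Part (b).** Take $R=0$, for which $B=\Gamma(n)$. Lemma C.1 and $G\le H$ give $G(\varnothing)=\tilde Z$. Then $W_n\ge\tilde ZY$ and both sides have the same mean, so they are equal almost surely. By (9), with probability at least $49/50$,

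$$(1-\epsilon)^2Z\le W_n\le(1+\epsilon)Z.$$

Replacing $\epsilon$ by $\epsilon/2$ gives the claim.

**Part (a).** If $R\le4$, then $\Gamma(n)\le B(n,R)+4$. Apply (b) with relative error $1/3$ and multiply the result by $3/4$ to get a 2-estimate.

If $R>4$, apply the analysis with $R-4$ and $\epsilon=1/2$. By (1), $B(n,R-4)\le B(n,R)+4$. Lemmas C.1 and C.2, inequality (9) and Markov's inequality show that, with probability at least $1-\frac1{50}-\frac18$,

$$\tfrac14e^{4-R}Z\le W_n\le8Z.$$

Since $e^4>32$, the number $W_n/8$ is an $e^R$-estimate.

**Cost.** The algorithm makes at most $nN$ model calls, and each pool holds at most $LN$ sequences. All weights are dyadic with $\operatorname{poly}(n,\log(1/\epsilon))$ bits. To draw from a pool, scale its weights to integers, generate a uniform integer by rejection, and use binary search in the prefix sums. Aborting after 100 times the bound $2nN$ on the expected number of trials adds at most $1/100$ to the failure probability. The total time is $N\operatorname{poly}(n,\log(1/\epsilon))$. ∎

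## D Consequences

**Proof of Corollary 5.4.** The first statement is Theorem 5.3(b). For the second, take a 3-CNF on $m$ variables and a rational $\eta>0$. Put $\ell=\lceil2^{\eta m}\rceil$ and $n=(8\ell)^{\lceil1/\delta\rceil}$. Since $\Gamma(\ell)=\omega(\log\ell)$, we have $\Gamma(\ell)\ge m\ln2+3$ for large $m$. Lemma B.3 gives

$$g-rm\ln2-2\ge3r-2\ge\frac n{8\ell}\ge n^{1-\delta}.$$

By Lemma B.2, a polynomial-time estimator decides the formula in time $2^{O(\eta m)}$. Since $\eta$ is arbitrary, this contradicts ETH. ∎

**Derivation of Table 1.** The first three entries for the most likely tokenization follow from Theorem 4.2(b,c). The two FPRAS entries follow from Corollary 5.4.

Let $\Gamma(\ell)=\Theta(\ell^\beta)$ and $R=\lceil n/(\log n)^{(1-\beta)/\beta}\rceil$. With $\ell=n/r$, the term $\Gamma(\ell)-R\ell/n$ of (1) is positive only if $\ell=O((\log n)^{1/\beta})$. Hence $B=O(\log n)$, and Theorem 5.3(a) takes polynomial time.

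For the matching lower bound, let $\ell=\Theta(m^{1/\beta})$ be the least integer with $e^{\Gamma(\ell)}\ge8^m$, and take $n=\lceil2^{\eta m}\rceil$. For each fixed $\eta$ and large $m$, Lemma B.3 gives

$$g-rm\ln2-2\ge rm=\Omega\big(n/(\log n)^{(1-\beta)/\beta}\big).$$

A polynomial-time estimator whose log-ratio has smaller order would solve 3-SAT in time $2^{O(\eta m)}$ for every $\eta$, contradicting ETH.

Finally, let $\Gamma(\ell)=\gamma\ell$. The first inequality in (5) gives log-ratio at most $\gamma n$ for $Z_{\max}$. Since $B(n,\lceil\gamma n\rceil)=0$, Theorem 5.3(a) gives log-ratio $\lceil\gamma n\rceil$ for $Z$. Conversely, take $r=1$ and $n=|\varphi|^{\lceil2/\delta\rceil}$, so that $g=\gamma n-O(|\varphi|)$. By Lemma B.2, log-ratio $\gamma n-n^\delta$ is NP-hard for both problems, for every $\delta\in(0,1)$. ∎
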